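# The Second-Order Term of UCRL2 with Empirical Bernstein Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the additive term of variance-dependent regret bounds in communicating MDPs with $S$ states, $A$ actions and diameter $D$. For UCRL2 with empirical Bernstein inequality (UCRL2B), we show that this term has order exactly $DS^2A\ln(T/\delta)\ln T$ over a wide range of horizons. The second logarithm cannot be removed by changing the algorithm. When $D\le S$, a variance-dependent guarantee that holds at all times up to $T$ forces regret $\Omega(DSA\ln(1/\delta)\ln T/\ln\ln T)$ on an MDP with zero variance.

## 1 Introduction

Fruit, Pirotta and Lazaric (2020) analyzed UCRL2B, the Bernstein variant of UCRL2 (Jaksch et al., 2010). Let $\Gamma_\Sigma$ be the sum of the support sizes of the transitions. They proved that with probability $1-\delta$, at all times $T$, the regret is at most a constant times

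$$\sqrt{D\,\Gamma_\Sigma\, T\ln(T/\delta)\ln T}\;+\;D^2S^2A\ln(T/\delta)\ln T. \tag{1}$$

The factor $\ln(T/\delta)$ comes from the confidence intervals. The factor $\ln T$ comes from the harmonic sum of inverse visit counts. In a bandit this second factor is an artifact, because each arm can be charged once, at its last confidence width (Audibert et al., 2009). We ask whether it is also an artifact in an MDP.

Later work reached the minimax rate up to logarithms (Zhang and Ji, 2019; Boone and Zhang, 2024). Other work replaced the horizon by a variance (Talebi and Maillard, 2018; Zanette and Brunskill, 2019; Zhou et al., 2023). Closest to us, Zamir et al. (2026a) prove a variance-dependent bound with additive term $\widetilde O(sp(h^\star)\Gamma SA)$ when the bias span is known. Their lower bounds on additive terms concern the polynomial factors. In the episodic setting, Zamir et al. (2026b) remove all logarithms from the leading term, while a squared logarithm remains in the additive term.

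We show that the factor $\ln T$ can be removed from the first term of (1), and that $D^2$ can be lowered to $D$ in the second. In variance-dependent form, the resulting additive term is tight for UCRL2B, including both logarithms. Up to $\ln\ln T$, the two logarithms are needed by every algorithm.

The reason is that a guarantee valid at all times sets deadlines for collecting samples. An MDP can offer many routes to the same state, with the faster routes costing more. The prices can be set so that every doubling of the sample size costs the same amount.

## 2 Preliminaries

We consider communicating MDPs with $S\ge2$ states, $A$ actions, rewards in $[0,1]$ and diameter at most $D$. A pair $x=(s,a)$ has mean reward $r(x)$ and transition law $p_x$, whose support has size $\Gamma(x)$. We set $\Gamma=\max_x\Gamma(x)$ and $\Gamma_\Sigma=\sum_x\Gamma(x)$. The mean and variance of a vector $f$ under $p$ are written $pf$ and $\mathbb V_p(f)$. The symbols $\lesssim$ and $\gtrsim$ hide numerical constants.

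For each MDP we fix an arbitrary solution $h^\star$ of the optimality equation

$$h^\star(s)+g^\star=\max_a\{r(s,a)+p_{s,a}h^\star\}. \tag{2}$$

Its span satisfies $sp(h^\star)\le D$ (Bartlett and Tewari, 2009). Let $\sigma^2(x)$ be the variance of the reward at $x$ plus $\mathbb V_{p_x}(h^\star)$. The MDP is *noiseless* if $\sigma^2\equiv0$.

**Learning Problem.** With $x_t=(s_t,a_t)$, the regret and the cumulative variance are

$$\Delta(T)=\sum_{t\le T}(g^\star-r_t),\qquad V_T=\sum_{t\le T}\sigma^2(x_t).$$

Let $\mathfrak M$ be the class of MDPs as above with $\Gamma\le3$. An algorithm satisfies a *$(C,F)$-bound* if, for every MDP in $\mathfrak M$, every initial state and every $t\le T$,

$$\mathbb P\big(\Delta(t)>\sqrt{CV_t}+F\big)\le\delta .$$

The algorithm and the numbers $C,F$ may depend on $S,A,D,T,\delta$.

An algorithm *pays $R$ at low variance* if there are an MDP in $\mathfrak M$, noiseless when $D\le S$, and an initial state such that

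$$\mathbb P\big(\Delta(T)\ge R\ \text{ and }\ V_T\le 9D\,\Delta(T)\big)\ge 2/5 .$$

If it also satisfies a $(C,F)$-bound with $\delta<2/5$, then

$$2F+9CD\ge R,\qquad\text{and}\qquad F\ge R\ \text{ when } D\le S. \tag{3}$$

## 3 UCRL2B

Let $L_N=\ln(6SAN/\delta)$ and $L=L_T$. Episode $k$ starts at time $t_k$ with visit counts $N_k(x)$. It ends once some pair $x$ has been played $N_k^+(x)=\max\{1,N_k(x)\}$ times within it. The set $\mathcal M_k$ contains the MDPs in which every mean reward and every transition probability is within

$$2\sqrt{\widehat\sigma^2L_N/N}+6L_N/N,\qquad N=N_k^+(x), \tag{4}$$

of its empirical value. Here $\widehat\sigma^2$ is the corresponding empirical variance, which equals $\widehat p(1-\widehat p)$ for a transition probability.

We use three facts from Fruit et al. (2020) and Jaksch et al. (2010). Our $h_k$ is their optimistic bias multiplied by the aperiodicity coefficient.

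* **(F1)** With probability at least $1-\delta/3$, the true MDP lies in every $\mathcal M_k$.
* **(F2)** Extended value iteration returns $g_k,h_k$ with $\big|\max_{a,\tilde r,\tilde p}\{\tilde r+\tilde ph_k\}-h_k(s)-g_k\big|\le1/t_k$ for all $s$. Here $(\tilde r,\tilde p)$ ranges over the values allowed at $(s,a)$. The action played attains the maximum, at values denoted $r_k(x),p_k(x)$.
* **(F3)** If the true MDP lies in $\mathcal M_k$, then $sp(h_k)\le D$.

For $t$ in episode $k$, put $\bar g_t=g_k+1/t_k$. By (F2), $\bar g_t$ bounds the gain of every policy in every MDP of $\mathcal M_k$. We call $O_T=\sum_{t\le T}(\bar g_t-g^\star)$ the *total optimism*.

We also consider *pooled* UCRL2B, which adds one constraint at each visited pair. If $\widehat\Gamma$ distinct next states have been observed, the remaining states receive total probability at most $2\widehat\Gamma L_N/N$. The confidence sets are still polytopes, so (F2) and (F3) are unaffected.

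**Regret Bound.** We first sharpen (1).

> **Theorem 1.** For any communicating MDP, with probability at least $1-\delta$, the true MDP lies in every $\mathcal M_k$ and, for all $T>1$, UCRL2B satisfies
> $$\Delta(T)\le\Delta(T)+O_T\lesssim\sqrt{\Gamma_\Sigma V_TL}+DS^2A\,L\ln T,\qquad V_T\lesssim(1+sp(h^\star))T+D^2L .$$
> For pooled UCRL2B, $S^2A$ can be replaced by $\Gamma_\Sigma$.

In particular,

$$\Delta(T)\lesssim\sqrt{(1+sp(h^\star))\,\Gamma_\Sigma TL}+DS^2A\,L\ln T. \tag{5}$$

This also justifies the simplified bound displayed after Theorem 1 of Fruit et al. (2020), which omits $\ln T$ under the root.

**Lower Bounds.** Let $c_0$ be a sufficiently large numerical constant and put $F_0=DSA\ln(1/\delta)$. Our main results assume

$$A\ge3,\qquad S\ge c_0,\qquad D\ge32\lceil\log_AS\rceil,\qquad\delta\le1/400,\qquad T\ge F_0^{100}. \tag{H}$$

We have not optimized the constants.

> **Theorem 2.** Assume (H) and $S\ge c_0\ln\ln T$. Then UCRL2B pays $R\gtrsim DS^2A\,L\ln T$ at low variance.

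> **Theorem 3.** Assume (H). Let $16\le\lambda\le T^{1/100}$ and $S\ge c_0\ln\ln T\cdot\ln\ln\lambda$. Every algorithm that satisfies a $(C,F)$-bound with $F+CD\le\lambda F_0$ pays
> $$R\gtrsim DSA\,\ln(1/\delta)\,\frac{\ln T}{\ln\lambda}$$
> at low variance. This holds even if the rewards are known.

**Corollary 4.**

(a) Under (H) and $S\ge c_0(\ln\ln T)^2$, every $(C,F)$-bound has $F+CD\gtrsim DSA\ln(1/\delta)\ln T/\ln\ln T$.

Now consider $(C,F)$-bounds given for all parameter values, with $C\le(DSA\ln(T/\delta))^q$ for a fixed $q$.

(b) For no $\xi>0$ can $F$ be bounded by $\mathrm{poly}(D,S,A)\ln^{2-\xi}(T/\delta)$.

(c) If $F$ does not depend on $T$, then $F\ge\exp(\Omega(S/\ln S))$ for $D=S$, $A=3$ and $\delta=1/400$.

Take $\delta=1/T$. By (a) and the pooled version of Theorem 1, the best possible $F+CD$ lies between $DSA\ln^2T/\ln\ln T$ and $DSA\ln^2T$, up to constants. We do not close this $\ln\ln T$ gap. Theorem 3 uses a high-probability guarantee at intermediate times, as in (1). It does not cover bounds that hold only in expectation or only at a known final time.

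At the horizons in (H), the first term of the worst-case bound (5) dominates. At shorter horizons, the factor $DS^2A$ is needed in (5) too.

**Proposition 5.** Let $A\ge3$, $D\ge S\ge c_0$, $\delta\le1/400$, and let $T>1$ satisfy $T\ge c_0DS^2AL\ln T\ln S$. On some MDP in $\mathfrak M$, UCRL2B has $\Delta(T)\gtrsim DS^2A\ln(SA/\delta)$ with probability at least $4/5$.

At the smallest such $T$, the first terms of (1) and (5) are only $\widetilde O(DS^{3/2}A)$.

## 4 Regret analysis for UCRL2B

We depart from Fruit et al. (2020) by treating the variances of $h^\star$ and of $h_k-h^\star$ separately. Only the second one meets the harmonic sum. This splitting is familiar from variance-dependent analyses of bonus-based algorithms (Zhou et al., 2023; Zamir et al., 2026a). We use two forms of Freedman's (1975) inequality, derived in App. A.

**Proposition 6.** Let $(X_t)$ be a martingale difference sequence with $|X_t|\le b$, and let $W_T$ be the sum of its conditional variances up to $T$. Fix $0<\xi\le1/b$. Each of the following holds with probability at least $1-\delta$:

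(i) for all $T\ge 1$, $\sum_{t\le T}X_t\le\xi W_T+\ln(1/\delta)/\xi$;

(ii) for all $T>1$, $\sum_{t\le T}X_t\le3\sqrt{W_T\ln(2T/\delta)}+2b\ln(2T/\delta)$.

### 4.1 From $D^2$ to $D$: Self-bounding variances

**Lemma 7.** Let $f_t\in[0,B]^S$ be determined before step $t$, and suppose $f_t(s_t)-p_{x_t}f_t\le c_t$ with $c_t\ge0$. Suppose that $f_1,\dots,f_T$ consists of at most $k_T$ constant runs. With probability at least $1-\delta$, for all $T$,

$$\sum_{t\le T}\mathbb V_{p_{x_t}}(f_t)\le4B\sum_{t\le T}c_t+2B^2k_T+16B^2\ln(1/\delta).$$

*Proof.* Dropping indices,

$$\mathbb V_p(f)=[pf^2-f(s_{t+1})^2]+[f(s_{t+1})^2-f(s_t)^2]+[f(s_t)^2-(pf)^2].$$

The third bracket is at most $2Bc_t$. The second telescopes to at most $B^2$ on each run. The first is a martingale difference bounded by $B^2$, with conditional variance at most $4B^2\mathbb V_p(f)$. Apply Prop. 6(i) with $\xi=1/(8B^2)$ and rearrange. ∎

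By (2), the vector $f=\max h^\star-h^\star$ satisfies

$$f(s)-p_xf\le g^\star-r(x)\qquad\text{for every }x=(s,a). \tag{6}$$

Lemma 7 with $c_t=1$ therefore gives the bound on $V_T$ in Theorem 1.

### 4.2 Completing the regret bound of Thm. 1

We work on the event that the true MDP lies in every $\mathcal M_k$. It fails with probability at most $\delta/3$, plus $\delta/10$ in the pooled case (App. A). In the martingale arguments, all terms are set to zero in episodes where the true MDP is outside $\mathcal M_k$. We use four more concentration bounds, including the one for $V_T$, each at level $\delta/8$.

For $t$ in episode $k$, let

$$b_t=r_k(x_t)-r(x_t)+(p_k(x_t)-p_{x_t})h_k+2/t_k\ \ge0,\qquad B_T=\sum_{t\le T}b_t .$$

By (F2),

$$\bar g_t-r(x_t)\le b_t+p_{x_t}h_k-h_k(s_t). \tag{7}$$

Let $u_k$ be $h_k-h^\star$, shifted into $[0,2D]^S$. From (7), (2) and $\bar g_t\ge g^\star$ we get $u_k(s_t)-p_{x_t}u_k\le b_t$. The number of episodes is $k_T\le1+SA(1+\log_2T)$. Hence Lemma 7 gives

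$$U_T:=\sum_{t\le T}\mathbb V_{p_{x_t}}(u_k)\lesssim DB_T+D^2SAL. \tag{8}$$

We next bound $b_t$. Write $x=x_t$ and $N=N_k^+(x)$. By (4), each transition probability satisfies $\widehat p\le p+\widehat p/2+8L/N$, so $\widehat p\le2p+16L/N$. It follows that

$$|p_k(x)-p_x|(s')\lesssim\sqrt{p_x(s')L/N}+L/N .$$

For rewards, apply Prop. 6(i) with $\xi=1$ to the centered squared deviations from $r(x)$, with a union bound over pairs. This shows that the empirical variance is at most twice the true variance plus $L/N$. Centering $h_k$ at $p_xh_k$ and applying Cauchy–Schwarz on the support of $p_x$, we obtain

$$b_t\lesssim\sqrt{\frac{\Gamma(x)\sigma^2(x)L}{N}}+\sqrt{\frac{\Gamma(x)\mathbb V_{p_x}(u_k)L}{N}}+\frac{DSL}{N}+\frac1{t_k}.$$

In the pooled case, the states outside the support carry mass at most $2\Gamma(x)L/N$, so $\Gamma(x)$ replaces $S$. Let $G=S^2A$ for UCRL2B and $G=\Gamma_\Sigma$ for the pooled variant.

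The $i$-th visit to a pair has $N\ge i/2$, and episode $k$ lasts at most $t_k$ steps. We sum the first term pair by pair, using $\sum_{i\le N}i^{-1/2}\le2\sqrt N$, and then apply Cauchy–Schwarz over pairs. We sum the second term by Cauchy–Schwarz over time. This gives

$$B_T\lesssim\sqrt{\Gamma_\Sigma V_TL}+\sqrt{\Gamma_\Sigma U_TL\ln T}+DGL\ln T.$$

Inserting (8) and solving for $B_T$ yields $B_T\lesssim\sqrt{\Gamma_\Sigma V_TL}+DGL\ln T$.

Finally, summing (7) gives $\Delta(T)+O_T\le B_T+Dk_T+\sum_tX_t$, where

$$X_t=r(x_t)-r_t+p_{x_t}h_k-h_k(s_{t+1}).$$

These martingale differences are bounded by $2D$ and have $W_T\le3(V_T+U_T)$. By Prop. 6(ii), their sum is $\lesssim\sqrt{V_TL}+U_T/D+DL$. With (8), this proves Theorem 1. ∎

## 5 Lower bound analysis

The proofs of Theorems 2 and 3 share three steps.

1. We build a small network in which the price of a crossing halves whenever the value of time is divided by a factor $\Lambda$.
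2. Behind it we place $\Omega(SA)$ actions, any of which might hide a rare and valuable transition.
3. We show that each doubling of the number of crossings costs a fixed amount, unless it is done slowly.

The use of trees to control the diameter follows Jaksch et al. (2010).

We describe rewards through *tolls*. An action with toll $z\in[0,1/2]$ has deterministic reward $1/2-z$. It is *free* if $z=0$.

### 5.1 From one logarithm to two: Trading tolls for time

A *network* has an entry $e$ and a destination outside the network. It is built from three kinds of states.

* A *booth* $(\kappa,\tau)$ has an action with toll $\kappa$ that leads to the destination. It also has a free *waiting* action, which leads there with probability $1/\tau$ and otherwise stays in place.
* A *fork* has two free actions, leading to two previously built states.
* A *coin* with parameter $q$ has one free action. It leads to each of two previously built states with probability $q$, and otherwise to the destination.

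Suppose that each waiting step is charged $\theta>0$. The *price* $w_\theta(s)\in[0,1/2]$ is the least expected sum of tolls and charges from $s$ to the destination. It equals $\min\{\kappa,\theta\tau\}$ at a booth. If the two successors have prices $y$ and $y'$, it equals $\min\{y,y'\}$ at a fork and $q(y+y')$ at a coin.

The next lemma computes a geometric mean with few states. It is a hyperbolic version of the folding that Ben-Tal and Nemirovski (2001) use to approximate the second-order cone. Put $R_0=2$ and $R_{l+1}=2R_l^2-1$, so that $2^{2^l}\le R_l\le4^{2^l}/2$.

**Lemma 8.** Given two states and $i\ge1$, one can add at most $2i$ states with the following property. Whenever the two given states have prices $y,y'>0$ with $1/R_i\le y/y'\le R_i$, the last added state has price between $\sqrt{yy'/R_i}$ and $3\sqrt{yy'/R_i}$.

*Proof.* For $l=i-1,\dots,0$, build a coin with $q=1/(2R_l)$ and a fork on the current two states, and make them the current two states. The prices change by

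$$(y,y')\mapsto(\tilde y,\tilde y')=\Big(\frac{y+y'}{2R_l},\ \min\{y,y'\}\Big).$$

If $y/y'\in[1/R_{l+1},R_{l+1}]$, then $\tilde y/\tilde y'\in[1/R_l,R_l]$, because $1+R_{l+1}=2R_l^2$. Define

$$\Psi_R(y,y')=\frac{2Ryy'-y^2-y'^2}{R^2-1}.$$

The numerator of $\Psi_{R_{l+1}}(y,y')$ is $4R_l^2yy'-(y+y')^2$. Also $yy'=\tilde y'(2R_l\tilde y-\tilde y')$ and $R_{l+1}^2-1=4R_l^2(R_l^2-1)$. Hence $\Psi_{R_{l+1}}(y,y')=\Psi_{R_l}(\tilde y,\tilde y')$.

For the initial prices, this invariant lies in $[yy'/R_i,\,2yy'/R_i]$. Let $v$ be the price of the last fork and $\rho\in[1/2,2]$ the last ratio. The invariant equals $v^2(4\rho-\rho^2-1)/3\in[v^2/4,v^2]$. Thus $yy'/R_i\le v^2\le8yy'/R_i$. We discard the last coin. ∎

Nesting square roots produces a small power of $\theta$. For integers $1\le d<m$, set

$$\Lambda=2^{2^d},\qquad J=2^{m-d},\qquad P=\Lambda^J=2^{2^m}.$$

**Lemma 9.** There are $\kappa\in[P^{-2},P^{-1/2}]$ and a network with at most $4dm$ states, all reachable from $e$ by free actions, such that

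$$\phi_j\le w_{\theta_j}(e)\le9\phi_j\quad(0\le j\le J),\qquad\text{where }\ \phi_j=\kappa2^{-j},\quad\theta_j=\kappa\Lambda^{-j}/S .$$

*Proof.* Let $\kappa_0=1/2$, $\kappa_{l+1}=\kappa_l/\sqrt{R_{m-l}}$ and $\kappa=\kappa_d$. The bounds on $R_l$ give the stated range of $\kappa$.

Let $e_0$ be a booth $(1/2,\,S/(2\kappa))$. For $l=0,\dots,d-1$, apply Lemma 8 with $i=m-l$ to $e_l$ and a new booth $(\kappa_l,1/\theta_J)$, and call the last state $e_{l+1}$. The new booth has price $\kappa_l$ at every $\theta_j$. Put $e=e_d$. The network has at most $1+d(2m+1)\le4dm$ states.

Fix $j$ and let $\zeta_l=w_{\theta_j}(e_l)/\kappa_l$, so that $\zeta_0=\Lambda^{-j}\in[1/P,1]$. We prove by induction that

$$\zeta_0^{2^{-l}}\le\zeta_l\le9\,\zeta_0^{2^{-l}}.$$

If this holds for some $l<d$, then $1/R_{m-l}\le\zeta_l\le9\le R_{m-l}$, since $m-l\ge2$. Lemma 8 gives $\sqrt{\zeta_l}\le\zeta_{l+1}\le3\sqrt{\zeta_l}$, which implies the claim for $l+1$. Finally, $\zeta_0^{2^{-d}}=2^{-j}$. ∎

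From now on $m$ is the largest integer with $P\le T^{1/8}$, so $P>T^{1/16}$ and $m\lesssim\ln\ln T$. The integer $d$ is chosen later. Under (H),

$$\kappa\le T^{-1/32},\qquad\theta_J\ge\frac1{SP^3}\ge T^{-2/5},\qquad J\ge\frac{\ln T}{16\ln\Lambda}. \tag{9}$$

### 5.2 From one logarithm to two: The hard MDP

Let $n=\lfloor S/8\rfloor$ and $H=\lfloor D/16\rfloor\ge\max\{2,D/32\}$. Assume $4dm\le n$.

A *tree* with $n'\le S$ nodes has states $0,\dots,n'-1$, and state $0$ is its *top*. At node $i$, action $a\in\{1,\dots,A\}$ is free and leads to node $Ai+a$ if that node exists. Otherwise the action is an *exit*. There are $n'(A-1)+1$ exits, and crossing the tree takes at most $\lceil\log_AS\rceil+1\le D/16$ steps.

The MDP $M_0$ has the following parts.

* **Home.** There are two identical states $o,o'$, and $s_1=o$. Action 1 is free and leads to $e$. Action 2 has toll $1/2$ and leads to the top of the service tree.
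* **Network.** This is the network of Lemma 9. Its destination is the top of the field.
* **Field.** This is a tree with $n$ nodes. Its $K\ge SA/16$ exits are called *arms*. Each arm leads to $o$ or $o'$ with equal probability.
* **Gate, lobby and mine.** The gate has toll $1/2$ per step and leads to the top of the lobby. The lobby is a tree with $n$ nodes whose exits lead to the mine. The mine has reward $1$ per step, carries no toll, and leads to $o$. In the gate and the mine, all actions act alike. If $D\le S$, they are paths of $4H$ and $H$ states. Otherwise they are single states, left with probabilities $1/(4H)$ and $1/H$.
* **Service tree.** It uses all remaining states, of which there are at least $n$. It has an exit to each network state, each home state, the top of the field and the start of the gate. Its other exits lead to $o$.

Every action not yet specified has toll $1/2$ and leads to $o$. Since $A\ge3$, each network state has such an action. Let $z(x)$ be the toll of $x$, and let $Z_t$ be the total toll paid in the first $t$ steps.

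An *$\epsilon$-leak at arm $x$* is an MDP that differs from $M_0$ only at $x$. This arm now leads into the lobby with probability $\epsilon$, and home otherwise. We set

$$\epsilon_j=40\phi_j/H\le20T^{-1/32}\le1/S .$$

Let $M_{j,x}$ be the leak that moves to the top of the lobby with probability $\epsilon_j$ and otherwise follows $p_x$.

**Lemma 10.** The MDPs $M_0$ and $M_{j,x}$ belong to $\mathfrak M$. The MDP $M_0$ has $g^\star=1/2$ and is noiseless if $D\le S$. For any algorithm run on $M_0$, each of the following holds with probability at least $0.95$:

$$\forall t:\quad \Delta(t)\ge Z_t/2-2D, \tag{10}$$

$$\forall t:\quad V_t\le4DZ_t+50D^2. \tag{11}$$

*Proof.* All supports have size at most 3. From any state, home can be reached without using $x$ in expected time at most $2D/16+5H\le7D/16$. From home, any state can be reached through the service tree in expected time at most $1+7D/16$. So the diameter is at most $D$.

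Let $Y_t$ be half the number of steps spent in the mine, so that $\sum_{u\le t}(1/2-r_u)=Z_t-Y_t$. In $M_0$, each passage through the mine follows a passage through the gate. Hence $Y_t-Z_t/2$ is at most the supremum of a random walk with increments

$$X=\tfrac12(\text{mine duration})-\tfrac14(\text{gate duration}).$$

These increments are i.i.d., with mean $-H/2$ and variance at most $5H^2/4$. Kingman's (1962) inequality bounds the expected supremum of a walk with negative drift by $\operatorname{Var}(X)/(2|\mathbb EX|)$, which is at most $5H/4$ here. This gives $g^\star\le1/2$, and free actions attain $1/2$. Markov's inequality at $25H\le2D$ gives (10). Inequality (11) follows from Lemma 7 and (6), with $B=D$ and $c_t=z(x_t)$.

Under the uniform policy on free actions, home, network and field form a closed irreducible class. By (2), $h^\star$ is superharmonic on this class, hence constant on it. If $D\le S$, every random transition stays in this class, so $M_0$ is noiseless. ∎

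**Lemma 11.** Every $\epsilon_j$-leak has optimal gain at least $1/2+\theta_j$.

*Proof.* From home, cross the network at price $w_{\theta_j}(e)$, play the leaking arm, and repeat after returning home. A cycle has at most $S$ steps other than waiting steps and steps in the mine. The expected sum of $r_t-1/2-\theta_j$ over a cycle is therefore at least

$$\epsilon_jH(1/2-\theta_j)-w_{\theta_j}(e)-S\theta_j\ \ge\ 10\phi_j-9\phi_j-\phi_j=0 .$$

The renewal-reward theorem concludes the proof. ∎

### 5.3 From one logarithm to two: Bounding the sum of tolls

In $M_0$, a new *trip* begins at every step taken from a home state. A trip contains at most one play of an arm.

Fix an integer $\nu\ge1$ and put $Q=\nu\kappa$. Group consecutive trips into *levels* $j=0,\dots,J-1$, where level $j$ consists of $\nu2^j=Q/\phi_j$ trips. Then

$$\text{until level $j$ is complete, the arms have been played fewer than }2Q/\phi_j\text{ times in total.} \tag{12}$$

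Let $T_j$ be the number of steps $t\le T$ at level $j$, and let $Z^{(j)}$ be the toll paid in these steps.

**Lemma 12.** Suppose $Q\ge4m+12$. For any algorithm run on $M_0$, with probability at least $0.95$, every level $j$ completed by time $T$ satisfies

$$Z^{(j)}\ge\frac Q8-\frac{\theta_jT_j}{\Lambda}. \tag{13}$$

*Proof.* Fix $j$ and let $\theta=\theta_{j+1}=\theta_j/\Lambda$. Extend $w=w_\theta$ by zero outside the network. For $x=(s,a)$, put $c(x)=z(x)+\theta$ and $\gamma(x)=\phi_{j+1}\mathbb 1\{s\text{ is home}\}$. Every pair satisfies

$$c(x)+p_xw-w(s)\ge\gamma(x).$$

For actions with toll $1/2$, this holds because $w(s)+\gamma(x)\le1/2$. For action 1 at home, it is Lemma 9. For the other network actions, it follows from the definition of the price. For all remaining pairs, $w(s)=\gamma(x)=0$.

Let $\psi=1-w\in[1/2,1]$. Then

$$p_x\psi\le\psi(s)+c(x)-\gamma(x)\le\psi(s)\big(1+2c(x)-\gamma(x)\big)\le\psi(s)\,e^{2c(x)-\gamma(x)}.$$

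So $\psi(s_{t+1})\exp\sum_u(\gamma(x_u)-2c(x_u))$, with the sum over the steps $u\le t$ of level $j$, is a nonnegative supermartingale during that level. It starts at 1. If the level is completed, it ends at $\exp(Q/2-2Z^{(j)}-2\theta T_j)$.

By Ville's inequality, it exceeds $e^{Q/4}$ with probability at most $e^{-Q/4}$. A union bound over levels costs $Je^{-Q/4}\le e^{-3}<0.05$. ∎

It remains to show that the levels are completed quickly. We will use the inequality

$$\sqrt{CV}\le\frac{V}{16D}+4CD. \tag{14}$$

Note also that (10) and (11) give $V_T\le8D\Delta(T)+66D^2$. Hence $V_T\le9D\Delta(T)$ as soon as $\Delta(T)\ge66D$. For large $c_0$ this is the case in both proofs below, so it suffices to bound $Z_T$ from below.

### 5.4 Completing the lower bound of Thm. 2

We work on the events of Theorem 1, (10), (11) and (13). Their intersection has probability at least $0.8$. Since $\Gamma_\Sigma\le3SA$, Theorem 1 together with (10), (11) and (14) gives $Z_T/2+O_T\le Z_T/4+c_1DS^2AL\ln T$ for a numerical constant $c_1$. Therefore

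$$O_T\le c_1DS^2AL\ln T. \tag{15}$$

On the other hand, the entrywise intervals allow a leak for a long time.

**Lemma 13.** Suppose $M_0\in\mathcal M_k$. Let $\epsilon\le1/S$ and $N\ge1$ satisfy $\epsilon N\le nL_N$. If an arm $x$ has $N_k(x)\le N$, then $\mathcal M_k$ contains an $\epsilon$-leak at $x$.

*Proof.* If $N_k(x)=0$, every transition law is allowed. Otherwise, mix the empirical law $\widehat p$ with the uniform law on the lobby, with weights $1-\epsilon$ and $\epsilon$. The ratio $L_N/N$ decreases in $N$. Each lobby state receives $\epsilon/n\le L_N/N$, which (4) allows.

The two home states have the same width $\beta$ in (4), and each loses at most $\epsilon$. If $\beta\ge1/4$, this is allowed. Otherwise $\widehat p(o)\in[1/4,3/4]$, because $M_0\in\mathcal M_k$. Then

$$\beta^2\ge\frac34\cdot\frac{L_N}N\ge\frac nS\cdot\frac{L_N}N\ge\epsilon^2 .\qquad∎$$

Choose

$$\nu=\Big\lfloor\frac{KHnL}{2560\,\kappa}\Big\rfloor,\qquad n_j=\frac{nL}{32\,\epsilon_j}.$$

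Then $Q\gtrsim DS^2AL$ and $2Q/\phi_j\le Kn_j$. Also $n_j\ge1/\kappa\ge T^{1/32}$, so $L_{n_j}\ge L/32$ and $\epsilon_jn_j\le nL_{n_j}$.

By (12), at every step of level $j$ some arm has $N_k(x)\le n_j$. Lemmas 13 and 11 then give $\bar g_t\ge1/2+\theta_j$. All terms of $O_T$ are nonnegative, so

$$\sum_{j<J}\theta_jT_j\le O_T .$$

If the last level were incomplete at time $T$, the left side would be at least $\theta_JT\ge T^{3/5}$. Under (H), this contradicts (15). So all levels are complete. Summing (13) and using (9) and (15),

$$Z_T\ge\frac{QJ}8-\frac{O_T}\Lambda\ge DS^2AL\ln T\,\Big(\frac{c_2}{\ln\Lambda}-\frac{c_1}\Lambda\Big),$$

where the numerical constants $c_1,c_2>0$ do not depend on $d$. Fix $d$ to be a numerical constant that makes the bracket positive. For large $c_0$, the requirements $d<m$, $4dm\le n$ and $Q\ge4m+12$ hold. This proves Theorem 2. ∎

### 5.5 Completing the lower bound of Thm. 3

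For a general algorithm, the deadlines come from a change of measure in the manner of Lai and Robbins (1985). Write $\ell=\ln(1/\delta)$.

Let $d$ be the smallest integer with $\Lambda\ge2^{27}\lambda$. Then $\Lambda\le(2^{27}\lambda)^2$, so $\ln\Lambda\lesssim\ln\lambda$ and $d\lesssim\ln\ln\lambda$. Choose

$$\nu=\Big\lfloor\frac{KH\ell}{640\,\kappa}\Big\rfloor,\qquad n_j=\frac{\ell}{4\epsilon_j},\qquad \tau_j=\Big\lceil\frac{7\lambda F_0}{\theta_j}\Big\rceil .$$

Then $Q\ge2^{-20}F_0$ and $2Q/\phi_j\le Kn_j/2$. For large $c_0$, the hypotheses give $d<m$, $4dm\le n$ and $Q\ge4m+12$. By (9), $\tau_j\le T$.

**Lemma 14.** On $M_0$, each level $j$ is complete by time $\tau_j$ with probability at least $0.7$.

*Proof.* Fix an arm $x$, put $t=\tau_j$, and let $N$ be the number of plays of $x$ in the first $t$ steps. By Lemma 11, $M_{j,x}$ has optimal gain $1/2+\eta$ with $\eta\ge\theta_j$. Let $h'$ be its chosen solution of (2). Let $\Delta'(t)$ and $V'_t$ be its regret and cumulative variance, viewed as functions of the trajectory. We evaluate them on trajectories drawn from $M_0$, whose law is denoted $\mathbb P_0$.

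Let $f=\max h'-h'\in[0,D]^S$. Inequality (6) for $M_{j,x}$ shows that, under the transitions of $M_0$, every pair $y=(s,a)$ satisfies

$$f(s)-p_yf\le\eta+z(y)+\epsilon_jD\,\mathbb 1\{y=x\}.$$

Moreover, the variance of $f$ at $x$ in $M_{j,x}$ exceeds its variance in $M_0$ by at most $\epsilon_jD^2$. By Lemma 7, with $\mathbb P_0$-probability at least $0.95$,

$$V'_t\le4D(\eta t+Z_t)+5\epsilon_jD^2N+50D^2 .$$

Suppose that this inequality holds, that (10) holds, and that $N\le n_j$. Since $\Delta'(t)=\eta t+\Delta(t)$, inequality (14) gives

$$\Delta'(t)-\sqrt{CV'_t}-F\ \ge\ \tfrac34\eta t-(F+4CD+D\ell+6D)\ \ge\ \tfrac{21}4\lambda F_0-5\lambda F_0>0 .$$

Such trajectories violate the $(C,F)$-bound for $M_{j,x}$, so they have total probability at most $\delta$ in that MDP. On each of them, the likelihood ratio of $M_{j,x}$ to $M_0$ is

$$(1-\epsilon_j)^N\ge e^{-2\epsilon_jn_j}=\sqrt\delta .$$

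Hence $\mathbb P_0(N\le n_j)\le0.1+\sqrt\delta\le0.15$.

If level $j$ is incomplete at time $t$, then by (12) at least half of the arms have been played at most $n_j$ times. By Markov's inequality, this has probability at most $0.3$. ∎

The expected fraction of levels that miss their deadline is at most $0.3$. So with probability at least $0.6$, at least $J/4$ levels meet it. For each of these levels,

$$\theta_jT_j/\Lambda\le8\lambda F_0/\Lambda\le Q/16 ,$$

and (13) gives $Z^{(j)}\ge Q/16$. With probability at least $0.45$, we therefore have (10), (11) and

$$Z_T\ge\frac{QJ}{64}\gtrsim F_0\,\frac{\ln T}{\ln\lambda}.$$

All the MDPs used have the same rewards. This proves Theorem 3. ∎

## A Martingales and Confidence Sets

**Proof of Prop. 6.** Since $e^y\le1+y+y^2$ for $y\le1$, the process $\exp(\xi\sum_{t\le T} X_t-\xi^2W_T)$ is a supermartingale. Ville's inequality gives (i).

For (ii), apply (i) with $\xi_i=2^{-i}/b$ at level $2^{-i}\delta$, for every $i\ge1$. Given $T$, use the largest $\xi_i$ not exceeding $\sqrt{\ln(2T/\delta)/W_T}$. Since $W_T\le b^2T$, this choice has $2^i\le2T$, and (ii) follows. ∎

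**Validity of the pooled constraint.** Fix a pair $x$ and $N\ge1$. Consider a set of $i\ge1$ states whose complement has $p_x$-mass larger than $2iL_N/N$. The first $N$ next states from $x$ all fall in this set with probability at most $e^{-2iL_N}$. There are at most $S^i$ such sets. So the true law ever violates the constraint with probability at most

$$SA\sum_{N\ge1}\sum_{i\ge1}\Big(\frac{S\delta^2}{36S^2A^2N^2}\Big)^i\le\frac\delta{10}.$$

## B Additional Results

**Proof of Cor. 4.** (a) Take $\lambda=\ln T$. Either $F+CD>\lambda F_0$, or Theorem 3 and (3) apply.

(b) Suppose $F$ has such a bound. Take $A=3$, $D=S=\lceil c_0(\ln\ln T)^2\rceil$, $\delta=1/T$ and $\lambda=(\ln T)^{q+3}$. For large $T$, Theorem 3 applies, and (3) gives $F\ge(\ln T)^{2-o(1)}$. The assumed bound is $(\ln T)^{2-\xi+o(1)}$, a contradiction.

(c) Take $T=\lceil\exp\exp(S/(3c_0\ln S))\rceil$ and $\lambda=(\ln T)^{q+3}$, and suppose $F\le\ln T$. For large $S$ we have $\ln\ln\lambda\le2\ln S$, so Theorem 3 applies. Since $F_0\ge S^2$ and $\ln\lambda\le(q+3)S$, it gives $F\gtrsim S\ln T/(q+3)$. This is a contradiction for large $S$. Hence $F>\ln T\ge\exp(S/(3c_0\ln S))$. ∎

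**Proof of Prop. 5.** Remove the network from $M_0$. At home, let action 1 lead to the top of the field with toll $\kappa=1/256$, and let action 3 be a free self-loop. This MDP lies in $\mathfrak M$ and has $g^\star=1/2$. The proofs of (10), (11), (15) and Lemma 13 are unchanged. We work on the events of Theorem 1, (10) and (11), which hold together with probability at least $4/5$.

Put

$$\epsilon=\frac{8\kappa}H\le\frac1S,\qquad N=\frac{nL_1}\epsilon,\qquad\theta=\frac{\kappa}{3(\lceil\log_AS\rceil+1)} .$$

In an $\epsilon$-leak, a cycle through the leaking arm pays toll $\kappa$ and has at most $\kappa/\theta$ steps outside the mine. Since $\epsilon H(1/2-\theta)\ge2\kappa$, the argument of Lemma 11 shows that the optimal gain is at least $1/2+\theta$.

Suppose the arms are played fewer than $KN$ times by time $T$. Then Lemma 13 applies in every episode, so $O_T\ge\theta T$. This contradicts (15) for large $c_0$.

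Each play of an arm is preceded by its own departure from home, which costs at least $\kappa$. Hence $Z_T\ge\kappa KN\gtrsim DS^2A\ln(SA/\delta)$, and (10) concludes the proof. ∎
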